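# Multiplayer Federated Learning: Reaching Equilibrium without Paying for the Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning (MpFL), clients with private objectives exchange messages through a server to reach a Nash equilibrium. Existing round bounds grow with the strength of the coupling between players, and gradient-span methods cannot avoid this growth. We show that local computation can remove it, and we determine the cost that remains. Consider a $\mu$-strongly monotone game with $n$ players and $d$-dimensional actions. Each objective is $L$-smooth in the player's own action, and the joint gradient operator is $M$-Lipschitz. Once the dimension and the message length are polynomially large, the optimal number of rounds is

$$
\Theta\Big(\frac{L}{\mu}\log\frac1\epsilon\Big)\quad\text{for } n=2,
\qquad
\Theta\Big(\frac{\min\{M,\;nL\log d\}}{\mu}\log\frac1\epsilon\Big)\quad\text{for } n\ge3 .
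$$

Thus the coupling is irrelevant for two players, while a third player forces a factor logarithmic in the dimension. The upper bounds are attained by a predictor–corrector method, PEARL-PC. The lower bounds hold for all randomized protocols, with unlimited local computation and arbitrary message content.

## 1 Introduction

Federated learning trades local computation for communication. Yoon, Choudhury and Loizou [1] brought this idea to games by introducing MpFL, where each client controls one action and minimizes its own objective. Their algorithm, PEARL-SGD, takes local steps while the opponents' actions are frozen. It provably saves communication when gradients are noisy. With exact gradients, however, *player drift* forces the step-size to shrink as local steps are added, and the round bound does not improve.

Later work removed the dependence on the players' own curvature and left a dependence on their *coupling* [2, 3]. This is optimal for gradient-span methods [3]. It gives no speedup over extragradient in the regime emphasized in [1], where the coupling is much stronger than the curvature. Regularized matrix games are the basic example.

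We ask how many rounds are needed when players may use their objectives in any way they like. Our starting point is that *monotonicity forces strong coupling to be reciprocal*. A player's own objective reveals how her action affects the opponents, up to an error controlled by the own-action smoothness constants. With two players, either one can therefore simulate the whole game. With three, each player misses the interaction between the other two, and we determine the price of this missing information.

### 1.1 Main contributions

- **Coupling-free rates for two players.** PEARL-PC solves every two-player strongly monotone general-sum game in $O(\frac L\mu\log\frac1\epsilon)$ rounds, exchanging only vectors (Theorem 3.2). Under the weaker quasi-strong monotonicity of [1], it needs $O(\frac{L^2}{\mu^2}\log\frac1\epsilon)$ rounds, with no cocoercivity assumption (Theorem 3.3).

- **Coupling-free rates for $n$ players.** The operator of a monotone game is affine up to an error governed by $nL\log d$, however strong the coupling (Theorem 3.4). Occasional exchange of a smoothed Jacobian then gives a round bound independent of $M$ (Theorem 3.5). No second-order smoothness is required.

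- **Matching lower bounds for all protocols.** Together with extragradient, these rates are optimal for strongly monotone games, jointly in $n,d,L,M,\mu$ and $\epsilon$ (Theorem 4.1 and Corollary 4.2). In particular, the factor $\log d$ is necessary exactly when $n\ge3$.

**Table 1.** Summary of results. A factor $\log(1/\epsilon)$ is omitted, and the dimension is as in Theorem 4.1.

| Theorem | Players | Monotonicity | Messages | Rounds |
|---|---|---|---|---|
| 3.2 | $2$ | Strong | Vectors | $O(L/\mu)$ |
| 3.3 | $2$ | Quasi-strong | Vectors | $O(L^2/\mu^2)$ |
| 3.5 | $n$ | Strong | Vectors, occasional matrices | $O(nL\log d/\mu)$ |
| 4.1 | $2$ | Strong | Any $\exp(d^{1/5})$ bits | $\Omega(L/\mu)$ |
| 4.1 | $n\ge3$ | Strong | Any $\exp(d^{1/5})$ bits | $\Omega(\min\{M,nL\log d\}/\mu)$ |

## 2 Round Complexity of MpFL: Definition and Related Work

### 2.1 Definition of round complexity

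**The game.** Player $i\in[n]$ chooses $x^i\in\mathbb R^d$ to minimize a continuously differentiable function $f_i(\mathbf x)$, where $\mathbf x=(x^1,\dots,x^n)\in\mathbb R^D$ and $D=nd$. Write $F_i=\nabla_{x^i}f_i$ and $F=(F_1,\dots,F_n)$. Each result states which of the following assumptions it uses.

> **Assumption 2.1 (Smoothness, SM).** Each $F_i$ is $L_i$-Lipschitz in $x^i$ when the other actions are fixed. We set $\Lambda=L_1+\dots+L_n$.

> **Assumption 2.2 (Strong monotonicity, MON).** $\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$.

> **Assumption 2.3 (Quasi-strong monotonicity, QSM).** There is an equilibrium $\mathbf x_\star$ with $\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge\mu\|\mathbf x-\mathbf x_\star\|^2$ for all $\mathbf x$.

> **Assumption 2.4 (Lipschitzness, LIP).** $F$ is $M$-Lipschitz.

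Under (MON), the unique equilibrium $\mathbf x_\star$ is the zero of $F$, and (QSM) holds. Assumptions (QSM) and (SM) imply $\mu\le L_i$.

Let $\mathcal G(n,d,\mu,L,M)$ be the class of games satisfying (MON), (LIP), and (SM) with $L_i=L$. These games satisfy the deterministic assumptions of [1], with star-cocoercivity constant $\ell=M^2/\mu$.

**Protocols.** The parameters, a point $\mathbf x_0$ and a bound $r_0\ge\|\mathbf x_0-\mathbf x_\star\|$ are public. Player $i$ knows $f_i$. In each round every player sends $B$ bits, which may depend arbitrarily on her objective, earlier messages and shared randomness. The server broadcasts all messages. At the end, player $i$ outputs an action $\hat x^i$.

The *round complexity* $R^\star$ is the least $R\ge1$ for which some $R$-round protocol achieves

$$\|\hat{\mathbf x}-\mathbf x_\star\|^2\le\epsilon r_0^2$$

with probability at least $2/3$ on every game in the class. Throughout, $\epsilon\le1/2$, and $C$ and all asymptotic notation denote absolute constants.

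### 2.2 Comparison with closely related work

**Local methods for games.** With exact gradients, the best bound for PEARL-SGD in [1] is $O(\frac\ell\mu\log\frac1\epsilon)$ rounds. PEARL-Prox [4] addresses player drift, and [5] adds compression and variance reduction. Extragradient [6] needs $O(\frac M\mu\log\frac1\epsilon)$ rounds, and Decoupled SGDA [2] is faster in weakly coupled games. Cutting-plane methods depend only logarithmically on $M$, but their round bounds are polynomial in $D$.

The closest work is that of Luo, Rodomanov and Stich [3]. For convex–concave problems with coupling constant $L_{xy}$ and initial distances $D_x,D_y$, they obtain $O(L_{xy}D_xD_y/\epsilon)$ rounds. They prove this optimal for gradient-span methods and extend their algorithm to many players. Our predictors lie outside the gradient-span family, and our lower bounds make no span assumption.

**Surrogate methods.** Our outer loop is the hybrid proximal extragradient method [7]. With a matrix predictor it resembles the Newton variant in [8]. Using one machine's objective as a global surrogate is standard under a data similarity assumption [9]. Near-zero-sum structure has also been assumed in order to save gradient evaluations [10]. Here the similarity we need is a consequence of (MON) and (SM).

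**Geometric rigidity.** Theorem 3.4 is an infinitesimal counterpart of John's theorem on almost-isometries [11]. The sharp logarithmic dependence on dimension in that theorem is due to Kalton [12] and Matoušková [13]. Our hard games use the classical mechanism behind the failure of Korn's inequality in $L^\infty$, namely the accumulation of rotation across scales.

**Communication complexity.** Lemma B.1 is a version of the number-on-forehead pointer jumping bound of Viola and Wigderson [14], and our proof adapts their idea of guessing the first message. Lipschitz extension was used for fixed-point communication bounds in [15]. Geometrically decaying chains and radial cutoffs are familiar from oracle lower bounds [16, 17].

## 3 PEARL-PC: Algorithm and Convergence Guarantees

### 3.1 Algorithm and accuracy condition

PEARL-PC predicts an implicit step of the joint dynamics and then corrects it with the true gradients.

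> **Algorithm 1 (PEARL-PC).** Input: step-size $\gamma$ and a predictor. For $t=0,1,\dots$:
>
> 1. Each player sends $F_i(\mathbf x_t)$.
> 2. The predictor produces a point $\mathbf w_t$, which is made known to all players.
> 3. Each player sends $F_i(\mathbf w_t)$.
> 4. All players set $\mathbf x_{t+1}=\mathbf x_t-\gamma F(\mathbf w_t)$ and $r_{t+1}^2=(1-\gamma\mu/2)\,r_t^2$.

We call the predictor *accurate* if, whenever $\|\mathbf x_s-\mathbf x_\star\|\le r_s$ for all $s\le t$,

$$
\|\mathbf w_t-\mathbf x_t+\gamma F(\mathbf w_t)\|\le\tfrac12\|\mathbf w_t-\mathbf x_t\|+\tfrac14\sqrt{\gamma\mu}\;r_t. \tag{1}
$$

> **Lemma 3.1.** Assume (QSM) and $\gamma\mu\le1/4$. With an accurate predictor, $\|\mathbf x_t-\mathbf x_\star\|\le r_t$ for all $t$. Hence $3\lceil\frac2{\gamma\mu}\log\frac1\epsilon\rceil$ rounds suffice.

Under (LIP), the choice $\mathbf w_t=\mathbf x_t-\gamma F(\mathbf x_t)$ is accurate for $\gamma=1/(4M)$, which recovers extragradient. We now construct predictors whose step-size does not depend on $M$.

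### 3.2 Convergence of PEARL-PC: Two players

Write $\mathbf x_t=(\bar x,\bar y)$. After receiving $F_2(\mathbf x_t)$, player 1 forms the function

$$
\Psi(x,y)=f_1(x,y)-f_1(\bar x,y)-\langle F_2(\mathbf x_t),y-\bar y\rangle+\frac{\|x-\bar x\|^2-\|y-\bar y\|^2}{2\gamma}
$$

and announces any stationary point $\mathbf w_t$ of $\Psi$. In effect, she plays a local zero-sum game against an opponent modeled on her own objective.

> **Theorem 3.2.** Let $n=2$, and assume (SM) and (MON). For $\gamma=1/(4\Lambda)$, a stationary point of $\Psi$ exists and the predictor is accurate. PEARL-PC therefore needs $O(\frac\Lambda\mu\log\frac1\epsilon)$ rounds.

**Remark.** The new local operation is differentiating $f_1$ in the *opponent's* action. For quadratic games the local problem is a linear system. In general, any point with $\|\nabla\Psi\|\le\frac14\sqrt{\mu/\gamma}\,r_t$ suffices.

A weaker form of reciprocity survives under (QSM). Here player 1 picks any $\mathbf w=(x,y)$ and $v\in\mathbb R^d$ with $\|\mathbf w-\mathbf x_t\|\le r_t$ and $\mathbf w=\mathbf x_t-\gamma(F_1(\mathbf w),v)$ such that

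$$
\big|\langle F_1(\bar x,\bar y+u)-F_1(\mathbf x_t),x-\bar x\rangle+\langle v-F_2(\mathbf x_t),u\rangle\big|\le35\Lambda r_t^2
\quad\text{for all }\|u\|\le r_t. \tag{2}
$$

She then announces $\mathbf w_t=\mathbf w$.

> **Theorem 3.3.** Let $n=2$, and assume (SM) and (QSM). For $\gamma=\mu/(280\Lambda)^2$, such a pair $(\mathbf w,v)$ exists at every iteration and the predictor is accurate. PEARL-PC therefore needs $O(\frac{\Lambda^2}{\mu^2}\log\frac1\epsilon)$ rounds.

This improves on the bound of [1] whenever $\max_iL_i\ll\sqrt{\ell\mu}$, and it holds even if no finite $\ell$ exists. It is a statement about communication only. We do not claim that (2) can be solved efficiently.

### 3.3 Convergence of PEARL-PC: Many players

For $\mathbf c\in\mathbb R^D$, $\sigma>0$ and a standard Gaussian vector $\mathbf g$, define the smoothed Jacobian

$$A=A(\mathbf c,\sigma)=\sigma^{-1}\,\mathbb E\big[F(\mathbf c+\sigma\mathbf g)\,\mathbf g^\top\big].$$

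Player $i$ can compute the $i$-th block row of $A$ from $F_i$ alone.

> **Theorem 3.4.** Assume (SM), (MON) and (LIP). For all $\mathbf x,\mathbf h\in\mathbb R^D$ and every integer $k\ge0$,
>
> $$
> \|F(\mathbf x+\mathbf h)-F(\mathbf x)-A\mathbf h\|\le\Lambda\Big(8k+4+\frac{3\|\mathbf h\|}{2\sigma}\Big)\|\mathbf h\|+2^{2-k}\Lambda\big(\|\mathbf x-\mathbf c\|+\sigma\sqrt D\big).
> $$

The constant $M$ does not appear in this bound. To use it, the players set $\mathbf c=\mathbf x_t$ and $\sigma=r_t$ and exchange $A(\mathbf c,\sigma)$. They do so at $t=0$ and again whenever $r_t<\sigma/2$. In every iteration they predict

$$\mathbf w_t=\mathbf x_t-\gamma(I+\gamma A)^{-1}F(\mathbf x_t).$$

> **Theorem 3.5.** Assume (SM), (MON) and (LIP). Let $k=\lceil\log_2(100\sqrt D\,\Lambda/\mu)\rceil$ and $\gamma=1/(16(k+1)\Lambda)$. Then this predictor is accurate, and PEARL-PC needs
>
> $$O\Big(\frac\Lambda\mu\,\log\frac{D\Lambda}\mu\,\log\frac1\epsilon\Big)$$
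>
> rounds. Matrices are sent in only $O(\log\frac1\epsilon)$ of them.

**Finite precision.** On $\mathcal G(n,d,\mu,L,M)$, extragradient and the methods of Theorems 3.2 and 3.5 need only $O(\log(DM/\mu))$ bits per transmitted number (Appendix A.7).

## 4 Lower Bounds and Optimal Round Complexity

> **Theorem 4.1.** There is an absolute constant $d_0$ such that the following holds. Let $2\mu\le L\le M$, $\epsilon\le10^{-4}$,
>
> $$d\ge\max\Big\{d_0,\ \Big(\frac{nL}\mu\log\frac1\epsilon\Big)^{25}\Big\},\qquad B\le\exp(d^{1/5}).$$
>
> Then the class $\mathcal G(n,d,\mu,L,M)$ has
>
> $$
> R^\star=\Omega\Big(\frac L\mu\log\frac1\epsilon\Big)\ \text{ if } n=2,
> \qquad
> R^\star=\Omega\Big(\frac{\min\{M,\,nL\log d\}}\mu\log\frac1\epsilon\Big)\ \text{ if } n\ge3 .
> $$

The exponents $25$ and $1/5$ are not optimized. In this range $\log(D\Lambda/\mu)=O(\log d)$ and $n\le d$. Combining Theorem 4.1 with Theorems 3.2 and 3.5 and extragradient gives our main result.

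> **Corollary 4.2.** In the setting of Theorem 4.1, suppose also that $B\ge Cd\log(dM/\mu)$ if $n=2$, and that $B\ge Cd^3\log(dM/\mu)$ if $n\ge3$. Then both lower bounds are tight up to absolute constants.

**Two players versus three.** Take $L=2\mu$. Two players need $\Theta(\log\frac1\epsilon)$ rounds for every $M$, while three players need $\Theta(\min\{M/\mu,\log d\}\log\frac1\epsilon)$. So for three players, no dimension-free guarantee improves on extragradient. The dimension must nevertheless be exponential in $M/\mu$ before extragradient becomes optimal.

## 5 Conclusion

We determined the round complexity of high-dimensional strongly monotone MpFL. With exact gradients, local computation can save an unbounded factor in rounds. What remains is governed by own-action smoothness, together with a factor $\log d$ that appears with the third player.

Our model charges nothing for local computation and assumes that players follow the protocol. We leave open the complexity for $n\ge3$ with vector-sized messages in moderate dimension, and the tightness of Theorem 3.3.

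# Supplementary Material

Appendix A proves the results of Section 3. Appendix B proves Theorem 4.1.

## A Omitted proofs for PEARL-PC

### A.1 Key ideas and a preliminary bound

A positive semidefinite matrix with small diagonal blocks is small. Applied to the symmetric part of the Jacobian of $F$, this says that strong coupling must be nearly antisymmetric. For two players, one cross-derivative then approximately determines the other. For $n$ players, $F$ nearly preserves parallelograms, which leads to Theorem 3.4.

> **Lemma A.1.** Under (SM) and (MON),
>
> $$0\le\langle F(z)-F(z'),z-z'\rangle\le\Lambda\|z-z'\|^2\quad\text{for all } z,z'.$$
>
> If $n=2$, then $\nabla_y(f_1+f_2)(x,y)$ is $\Lambda$-Lipschitz in $x$.

*Proof.* Convolving every $f_i$ with the same compactly supported mollifier preserves both assumptions, and the gradients converge pointwise. So we may assume that the $f_i$ are smooth.

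The symmetric part $S$ of the Jacobian of $F$ is positive semidefinite, and $S_{ii}\preceq L_iI$. Hence $\|S_{ij}\|\le\sqrt{L_iL_j}$, and

$$\langle Sh,h\rangle\le\Big(\sum_i\sqrt{L_i}\,\|h^i\|\Big)^2\le\Lambda\|h\|^2.$$

For $n=2$, the matrix $\nabla^2_{xy}(f_1+f_2)=2S_{12}$ has norm at most $2\sqrt{L_1L_2}\le\Lambda$. Integrating along segments gives both claims. ∎

When analyzing one iteration, we write $z=\mathbf x_t$, $w=\mathbf w_t$, $z^+=\mathbf x_{t+1}$, $z_\star=\mathbf x_\star$ and $r=r_t$. The residual is $e=w-z+\gamma F(w)=w-z^+$.

### A.2 Proof of Lemma 3.1

Expanding squares gives

$$\|z^+-z_\star\|^2=\|z-z_\star\|^2+\|e\|^2-\|w-z\|^2-2\gamma\langle F(w),w-z_\star\rangle. \tag{3}$$

Suppose that $\|e\|\le\frac12\|w-z\|+\xi$. Then (QSM) yields

$$
\begin{aligned}
\|z^+-z_\star\|^2&\le\|z-z_\star\|^2+2\xi^2-\tfrac12\|w-z\|^2-2\gamma\mu\|w-z_\star\|^2\\
&\le(1-\gamma\mu)\|z-z_\star\|^2+2\xi^2 .
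\end{aligned}\tag{4}
$$

The second line uses $\frac12\ge2\gamma\mu$ and $\|z-z_\star\|^2\le2\|w-z\|^2+2\|w-z_\star\|^2$. For $\xi=\frac14\sqrt{\gamma\mu}\,r$, the right side is at most $(1-\frac78\gamma\mu)r^2\le r_{t+1}^2$. The lemma follows by induction. ∎

### A.3 Proof of Theorem 3.2

The function $\Psi$ is $C^1$ and uniformly strongly convex in $x$. Its minimizer $x(y)$ is therefore unique and continuous in $y$. By Danskin's theorem, $\psi(y)=\min_x\Psi(x,y)$ has gradient $\nabla_y\Psi(x(y),y)$. Since $\psi(y)\le\Psi(\bar x,y)\to-\infty$ as $\|y\|\to\infty$, the function $\psi$ has a maximizer. This gives a stationary point of $\Psi$.

For any $w=(x,y)$, direct differentiation shows that

$$e=\gamma\big(\nabla_x\Psi(w),-\nabla_y\Psi(w)\big)+\gamma\,(0,\Delta),$$

where

$$\Delta=\big[\nabla_y(f_1+f_2)(x,y)-\nabla_y(f_1+f_2)(\bar x,y)\big]+\big[F_2(\bar x,y)-F_2(\bar x,\bar y)\big].$$

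By Lemma A.1 and (SM),

$$\|\Delta\|\le\Lambda\|x-\bar x\|+L_2\|y-\bar y\|\le2\Lambda\|w-z\|.$$

Thus $\|e\|\le\gamma\|\nabla\Psi(w)\|+\frac12\|w-z\|$. This proves the theorem and the remark following it. ∎

### A.4 Proof of Theorem 3.3

Translate so that $z_\star=0$, and assume $\|z\|\le r$. Define

$$Q(x,y)=\langle F_1(0,y),x\rangle+\langle F_2(x,0),y\rangle.$$

For $\|x\|,\|y\|\le2r$, (QSM) and (SM) give $Q(x,y)\ge-4\Lambda r^2$. The four values $Q(\pm x,\pm y)$ sum to zero, so also $Q(x,y)\le12\Lambda r^2$.

Let $w=(x,y)$ satisfy $\|w-z\|\le r$, and let $\|u\|\le r$. Taking the mixed difference of $Q$ over $\{x,\bar x\}\times\{\bar y+u,\bar y\}$ gives

$$\big|\langle F_1(0,\bar y+u)-F_1(0,\bar y),x-\bar x\rangle+\langle F_2(x,0)-F_2(\bar x,0),u\rangle\big|\le32\Lambda r^2.$$

Replacing $F_1(0,\cdot)$ by $F_1(\bar x,\cdot)$ costs at most $2L_1r^2$. Replacing $F_2(x,0)$ by $F_2(w)$ and $F_2(\bar x,0)$ by $F_2(z)$ costs at most $3L_2r^2$. Hence *the vector $v=F_2(w)$ satisfies (2) for every such $w$.*

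**Existence.** On the sphere $\|w\|=r$, the continuous map $w\mapsto w-z+\gamma F(w)$ has nonnegative inner product with $w$. By Brouwer's theorem it has a zero $w$. Identity (3) with $e=0$ gives $\|w-z\|\le r$, so $(w,F_2(w))$ is admissible.

**Accuracy.** Let $(w,v)$ be any admissible pair. Both $v$ and $F_2(w)$ satisfy (2), so $\|v-F_2(w)\|\le70\Lambda r$. Therefore $\|e\|\le70\gamma\Lambda r=\frac14\sqrt{\gamma\mu}\,r$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: Parallelograms.** We claim that for all $z,u,v$,

$$\|F(z+u+v)-F(z+u)-F(z+v)+F(z)\|\le4\Lambda(\|u\|+\|v\|). \tag{5}$$

Write the vector on the left as $\Delta=\sum_{j=1}^4s_jF(p_j)$ with signs $s_j$. Then $\sum_js_j=0$ and $\sum_js_jp_j=0$. Consequently

$$\sum_js_j\langle F(p_j)-F(y),p_j-y\rangle=\sum_js_j\langle F(p_j),p_j\rangle-\langle\Delta,y\rangle .$$

Let $\rho=(\|u\|+\|v\|)/2$. The ball of radius $\rho$ about the center of the parallelogram contains every $p_j$. For $y$ in this ball, Lemma A.1 puts each inner product on the left in $[0,4\Lambda\rho^2]$. So the left side varies by at most $16\Lambda\rho^2$ over the ball, while the right side varies by exactly $2\rho\|\Delta\|$. This proves (5).

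**Step 2: Comparing increments.** Let $\delta_h(z)=F(z+h)-F(z)$. Inequality (5) with $u=v=2^jh$ gives

$$\|2^{-j-1}\delta_{2^{j+1}h}(z)-2^{-j}\delta_{2^jh}(z)\|\le4\Lambda\|h\|.$$

Sum this over $0\le j<k$, both at $z$ and at another point $z'$. Then apply (5) with $u=2^kh$ and $v=z'-z$. We obtain

$$\|\delta_h(z)-\delta_h(z')\|\le(8k+4)\Lambda\|h\|+2^{2-k}\Lambda\|z-z'\|. \tag{6}$$

**Step 3: Smoothing.** Let $\bar F(z)=\mathbb EF(z+\sigma\mathbf g)$. Its Jacobian at $\mathbf c$ is $A$. Let $S$ and $\bar S$ be the symmetric parts of the Jacobians of $F$ and $\bar F$. By (LIP) and Lemma A.1, $S$ exists almost everywhere and $\|S\|\le\Lambda$. Hence

$$\|\partial_u\bar S(z)\|=\sigma^{-1}\big\|\mathbb E[\langle\mathbf g,u\rangle S(z+\sigma\mathbf g)]\big\|\le\Lambda\|u\|/\sigma .$$

Equality of mixed partial derivatives gives the classical identity

$$\langle\partial_h^2\bar F,u\rangle=2\langle(\partial_h\bar S)h,u\rangle-\langle(\partial_u\bar S)h,h\rangle .$$

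Thus $\|\partial_h^2\bar F\|\le3\Lambda\|h\|^2/\sigma$. By Taylor's theorem,

$$\|\mathbb E\,\delta_h(\mathbf c+\sigma\mathbf g)-Ah\|\le\frac{3\Lambda\|h\|^2}{2\sigma}.$$

Finally, average (6) over $z'=\mathbf c+\sigma\mathbf g$ and use $\mathbb E\|\mathbf g\|\le\sqrt D$. ∎

### A.6 Proof of Theorem 3.5

The update rule for $(\mathbf c,\sigma)$ ensures $\sigma/2\le r\le\sigma$ and $\|z-\mathbf c\|\le2\sigma$. So $\|z-\mathbf c\|+\sigma\sqrt D\le6r\sqrt D$. For $\|h\|\le2r$, Theorem 3.4 gives

$$\|F(z+h)-F(z)-Ah\|\le(8k+7)\Lambda\|h\|+\tfrac14\mu r.$$

Multiplying by $\gamma$,

$$\gamma\|F(z+h)-F(z)-Ah\|\le\tfrac12\|h\|+\tfrac14\gamma\mu r. \tag{7}$$

We first check that $\|w-z\|\le2r$. Taking $h=z_\star-z$ in (7) shows that $\gamma F(z)=\gamma A(z-z_\star)+v$ with $\|v\|\le r$. The matrix $A$ is an average of Jacobians of $F$, so its symmetric part is at least $\mu I$. In particular,

$$\|(I+\gamma A)u\|^2\ge\|u\|^2+\|\gamma Au\|^2\quad\text{for all } u.$$

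Both $(I+\gamma A)^{-1}$ and $\gamma A(I+\gamma A)^{-1}$ therefore have norm at most one, and $\|w-z\|\le2r$.

Now take $h=w-z$. Since $e=\gamma(F(z+h)-F(z)-Ah)$, inequality (7) implies (1). Each new matrix at least halves $\sigma$, which bounds the number of matrices sent. ∎

### A.7 Finite precision

Round $A$ with operator-norm error at most $\mu$. Its symmetric part stays positive semidefinite, and $8k+7$ becomes at most $8k+8$. So (7) and the rest of A.6 are unchanged.

Round the transmitted vectors $\gamma F(z)$, $w-z$ and $\gamma F(w)$ with Euclidean error at most $\delta r$, where $\delta=\gamma\mu/(100(1+\gamma M))$. The first rounding adds at most $\delta r$ to $\|e\|$ for the predictor of Theorem 3.2. For the other two predictors it moves $w$ by at most $\delta r$. Moving $w$ by $\delta r$ changes $e$ by at most $(1+\gamma M)\delta r$.

Hence (4) holds with $\xi=0.3\sqrt{\gamma\mu}\,r$ and gives the bound $(1-0.82\gamma\mu)r^2$. Rounding $\gamma F(w)$ adds at most $3\delta r^2$, so the result is still at most $r_{t+1}^2$.

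The first line of (4) also gives $\|w-z\|\le2r$, so all transmitted gradients have norm at most $3Mr$. Moreover $\|A\|\le M$. Every ratio of range to precision is thus polynomial in $DM/\mu$. ∎

## B Omitted proofs for the lower bounds

### B.1 Key ideas and pointer jumping

We encode a path in a random tree as the equilibrium of a game. Successive levels of the tree belong to successive teams of players. With three teams, each layer of pointers is stored in a zero-sum interaction between two teams and is hidden from the third.

The main difficulty is to make these interactions both strong and hard to describe, while keeping own-action curvature small. Lemma B.2 achieves this by adding $J\approx\log d$ interactions whose couplings accumulate but whose curvatures occur at different scales.

Fix an even integer $b$. An *instance of depth $k$* consists of independent uniformly random maps $\pi_j:[b]^j\to[b]$ for $0\le j\le k$. Its path is $p_0=\varnothing$ and $p_{j+1}=(p_j,\pi_j(p_j))$. Its *value* is the parity of the last symbol of $p_{k+1}$.

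In a *one-way protocol*, speakers $0,\dots,k-1$ write messages of fixed lengths in this order. Speaker $j$ sees the earlier messages and every map except $\pi_j$. A referee then guesses the value from the messages. If there are several instances, $\pi_j$ is hidden from speaker $j$ in all of them.

> **Lemma B.1 (cf. [14]).** Let $t,N\ge1$ be integers. A one-way protocol with $c$ bits in total finds the values of all of $N$ independent instances of depth $k$ with probability at most $2^{c/t}(\frac12+kt/b)^N$.

*Proof.* We may assume that the protocol is deterministic. We use induction on $k$, simultaneously for all $N$ and $c$. The case $k=0$ is immediate.

Let $k\ge1$, let $P$ be the success probability, and put $\vartheta=\frac12+(k-1)t/b$. The input consists of $N$ root pointers and $Nb$ independent subinstances of depth $k-1$. The first message, of length $c_0$, depends only on the subinstances.

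Run the protocol $t$ times with the same subinstances and independent root pointers. By Jensen's inequality, all runs succeed with probability at least $P^t$. The runs share their first message. So there is a fixed string such that, if it replaces the first message, all runs succeed with probability at least $2^{-c_0}P^t$.

Condition on the root pointers and on the subinstances they do not select. Let $N'$ be the number of distinct selected subinstances. Concatenating the $t$ modified runs gives a one-way protocol with $t(c-c_0)$ bits for $N'$ independent instances of depth $k-1$. By induction, it succeeds with probability at most $2^{c-c_0}\vartheta^{N'}$.

Reveal the $Nt$ root pointers one at a time. Each repeats an earlier selection with conditional probability at most $t/b$, so $\mathbb E\,\vartheta^{N'}\le(\vartheta+t/b)^{Nt}$. Hence $P^t\le2^c(\vartheta+t/b)^{Nt}$. ∎

For $N=1$, $t=10c$ and $b\ge100kc$, the success probability is at most $2^{0.1}\cdot0.6<2/3$.

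### B.2 A strong interaction with small curvature

> **Lemma B.2.** There is an absolute constant $C_0\ge1$ such that, for every integer $J\ge1$ and every $\tau\in(0,1]$, some $\eta\in[0,C_0\tau]$ has the following property.
>
> Let $(u_i)_{i\in\mathcal I}$ and $(v_i)_{i\in\mathcal I}$ be finite families of unit vectors in $\mathbb R^m$. Suppose that within each family, pairwise inner products have absolute value at most $\nu=\tau^216^{-J}/20$. Then there is a $C^2$ function $\phi$ on $\mathbb R^m\times\mathbb R^m$ such that:
>
> **(a)** Everywhere, $0\preceq\nabla_{xx}^2\phi\preceq C_0I$, $\ 0\preceq-\nabla^2_{yy}\phi\preceq C_0I$ and $\|\nabla_{xy}^2\phi\|\le C_0J$.
>
> **(b)** For all $i\in\mathcal I$ and $q\in[\tau,1]$,
>
> $$\nabla_x\phi(u_i,qv_i)=(Jq+\eta)u_i,\qquad\nabla_y\phi(u_i,qv_i)=(J-\eta)v_i .$$

*Proof.* **A scalar interaction.** Fix a smooth function $\chi$ with $|\chi(s)|\le|s|$, with $\chi(s)=s$ for $|s|\le1$, and with $\chi(s)=0$ for $|s|\ge2$. Define $g$ by $g(0)=g'(0)=0$ and $g''=\|\chi\|_\infty|\chi''|$. Let

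$$H(s,t)=st-\chi(s)\chi(t)+g(s)-g(t).$$

Then $H$ is $C^2$, has bounded Hessian, and vanishes on $[-1,1]^2$. Moreover,

$$0\le H_{ss}\le C\,\mathbf 1_{\{1<|s|<2\}},\qquad0\le-H_{tt}\le C\,\mathbf 1_{\{1<|t|<2\}}. \tag{8}$$

For $s,t\ge2$ we have $\nabla H=(t+g'(2),\,s-g'(2))$.

**Sparsity.** For $1\le j\le J$, put $\tau_j=2^{-j}\tau$ and

$$\phi_j(x,y)=\sum_{i\in\mathcal I}\tau_j^2\,H\Big(\frac{\langle x,u_i\rangle}{\tau_j},\frac{\langle y,v_i\rangle}{\tau_j}\Big).$$

Let $N=\lceil8\cdot16^J/\tau^2\rceil$. Since $2N\nu\le1$, any set of at most $2N$ vectors from one family has Gram matrix of norm at most $2$.

If $\|x\|\le2^{J+1}$, then fewer than $N$ indices satisfy $|\langle x,u_i\rangle|>\tau_J$. Otherwise we would have $N\tau_J^2<2\|x\|^2\le8\cdot4^J$, contrary to the choice of $N$. The same holds for $y$ and the $v_i$.

So on the region $\|x\|,\|y\|\le2^{J+1}$, fewer than $2N$ terms contribute to the Hessian of $\phi_j$ at any point. Using (8) and $\nabla\phi_j(0,0)=0$, we get on this region

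$$
\begin{gathered}
\|\nabla^2\phi_j\|\le C,\qquad\|\nabla\phi_j(x,y)\|\le C(\|x\|+\|y\|),\\
0\preceq\nabla_{xx}^2\phi_j(x,y)\preceq C\sum_{i:\ \tau_j<|\langle x,u_i\rangle|<2\tau_j}u_iu_i^\top .
\end{gathered}\tag{9}
$$

**Extension to the whole space.** Let $\Pi(x)=\chi(\|x\|)x/\|x\|$. This map is the identity for $\|x\|\le1$, vanishes for $\|x\|\ge2$, and has norm at most $2$. Its first and second derivatives are bounded independently of $m$.

Let $\Gamma(x)=\omega(\|x\|)$, where $\omega$ is smooth and convex, $\omega=0$ on $[0,\frac12]$, $\omega''$ has compact support, and $\omega',\omega''\ge2$ on $[1,2]$. The eigenvalues of $\nabla^2\Gamma(x)$ are $\omega''(\|x\|)$ and $\omega'(\|x\|)/\|x\|$. Hence $0\preceq\nabla^2\Gamma(x)\preceq(C/\|x\|)I$, and $\nabla^2\Gamma\succeq I$ for $1\le\|x\|\le2$.

Set $\Pi_j(x)=2^j\Pi(2^{-j}x)$ and $\Gamma_j(x)=4^j\Gamma(2^{-j}x)$. With a constant $C_1$ chosen below, define

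$$\phi(x,y)=\sum_{j=1}^J\Big[\phi_j\big(\Pi_j(x),\Pi_j(y)\big)+C_1\Gamma_j(x)-C_1\Gamma_j(y)\Big].$$

The arguments of each $\phi_j$ lie in the region where (9) holds.

**Proof of (a).** Fix $(x,y)$, and let $X_j$ be the Hessian in $x$ of $\phi_j(\Pi_j(x),\Pi_j(y))$. There are three cases.

- If $\|x\|\le2^j$, then $X_j=\nabla_{xx}^2\phi_j(x,\Pi_j(y))\succeq0$. The index sets in (9) are disjoint for different $j$, and their union has fewer than $N$ elements. So the sum of all these $X_j$ is at most $CI$.
- If $2^j<\|x\|<2^{j+1}$, the chain rule and (9) give $\|X_j\|\le C+C2^j\cdot2^{-j}$. Let $C_1$ be this absolute bound. Then $X_j+C_1\nabla^2\Gamma_j(x)\succeq0$. This case occurs for at most one $j$.
- If $\|x\|\ge2^{j+1}$, then $X_j=0$.

In addition,

$$\sum_j\|\nabla^2\Gamma_j(x)\|\le\sum_{j:\ 2^j<2\|x\|}\frac{C2^j}{\|x\|}\le4C.$$

This proves the bounds on $\nabla^2_{xx}\phi$, and those on $\nabla^2_{yy}\phi$ follow by symmetry. Each $j$ contributes at most $C$ to $\|\nabla^2_{xy}\phi\|$.

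**Proof of (b).** Near $u_i$ and $qv_i$, every $\Pi_j$ is the identity. At these points every $\nabla\Gamma_j$ vanishes. Since $\nu\le\tau_J$, only the term with index $i$ contributes to $\nabla\phi_j$, and both of its arguments are at least $2$. Therefore

$$\nabla_x\phi_j=(q+g'(2)\tau_j)u_i,\qquad\nabla_y\phi_j=(1-g'(2)\tau_j)v_i .$$

Summing over $j$ gives (b) with $\eta=g'(2)\sum_j\tau_j$. ∎

### B.3 Proof of Theorem 4.1: The reduction

Let $n_0=\min\{n,3\}$. Sections B.4 and B.5 each specify numbers $\theta>0$ and $\nu\in(0,\frac12]$ with

$$\frac1\theta\le\frac{nL}\mu\log_2d,\qquad\frac1\nu\le Cd^{1/4}\Big(1+\frac1\theta\Big)^2. \tag{10}$$

We will show that $R^\star>\log(1/\epsilon)/(40\theta)$. Suppose that a successful protocol has $1\le R\le\log(1/\epsilon)/(40\theta)$ rounds. Put

$$K=n_0(R+1)+1,\qquad c=nRB+1,\qquad b=100Kc,$$

and draw an instance $\pi_0,\dots,\pi_{K-1}$ of depth $K-1$.

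**Encoding the nodes.** Let $m=\lceil4\nu^{-2}(K+1)\log b\rceil$. Assign a public unit vector $u_p\in\mathbb R^m$ to every word $p$ over $[b]$ of length at most $K$, so that $|\langle u_p,u_{p'}\rangle|\le\nu$ for $p\ne p'$. Such vectors exist by a union bound: there are at most $b^{K+1}$ words, and a pair of normalized random sign vectors fails with probability at most $2e^{-m\nu^2/2}$.

Let $Z=\frac{nL}\mu\log\frac1\epsilon\le d^{1/25}$. By (10), we have $K\le CZ\log d$ and $\nu^{-2}\le Cd^{1/2}(Z\log d)^4$. Also $\log b\le Cd^{1/5}$. So for $d\ge d_0$,

$$(K+2)m\le Cd^{7/10}(Z\log d)^6\le Cd^{0.94}\log^6d\le d.$$

Each action therefore has room for $K+2$ groups of $m$ coordinates.

**Required properties.** We take $\mathbf x_0=0$ and build a game with the following properties.

1. The game lies in $\mathcal G(n,d,\mu,L,M)$, and $r_0:=\|\mathbf x_\star\|$ does not depend on $\pi$.
2. The players form $n_0$ teams. The objectives of team $j+2 \bmod n_0$ do not depend on $\pi_j$.
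3. One team can compute a vector $w_{K+1}$ from its own actions by a public linear map of norm at most one. At equilibrium, $w_{K+1}=\lambda u_{p_K}$, where $\lambda>0$ is public and $\lambda^2\ge e^{-20R\theta}r_0^2/24$.

**The contradiction.** Since $\epsilon\le10^{-4}$, property 3 gives $\lambda^2\ge\sqrt\epsilon\,r_0^2/24>4\epsilon r_0^2$. Distinct vectors $\lambda u_p$ are at least $\lambda$ apart. So whenever the protocol succeeds, that team recovers $p_K$ by rounding to the nearest $\lambda u_p$. It can then announce the value of the instance with one bit in round $R+1$.

Now build a one-way protocol. For $0\le j<n_0(R+1)=K-1$, speaker $j$ writes the messages of team $j+2\bmod n_0$ in round $\lfloor j/n_0\rfloor+1$. Property 2 makes this possible. The protocol uses $c$ bits and succeeds with probability at least $2/3$, contradicting Lemma B.1.

It remains to construct the games.

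### B.4 The game for three or more players

**Parameters.** Taking $d_0\ge2^{16}$, set

$$
a=\frac{\min\{nL,M\}}{20C_0},\qquad
J=\Big\lfloor\min\Big\{\max\Big\{1,\frac M{nL}\Big\},\ \frac{\log_2d}{16}\Big\}\Big\rfloor,\qquad
\theta=\frac\mu{aJ}.
$$

Then $J\ge1$, $\theta\le10C_0$, and

$$\frac{\min\{M,\,nL\log_2d\}}{640C_0}\le aJ\le\frac M{20C_0}.$$

So the bound $R^\star>\log(1/\epsilon)/(40\theta)$ is the one claimed in Theorem 4.1.

Let $q_0=1/(1+\theta)$ and $\tau=\theta q_0^2/(2C_0)\le q_0$. Take $\nu$ and $\eta$ from Lemma B.2. Since $16^J\le d^{1/4}$, condition (10) holds. Also $\eta\le\theta q_0^2/2\le1$.

Choose $q\in[q_0,1)$ such that

$$1-q^2=\theta q+\frac\eta J(1+q). \tag{11}$$

Such a $q$ exists by continuity. Indeed, the left side minus the right side is at least $\theta q_0^2-2\eta\ge0$ at $q_0$, and is negative at $1$.

**Blocks.** Form three teams of $s=\lfloor n/3\rfloor\ge n/5$ players. Any remaining player has objective $\frac\mu2\|x^i\|^2$ and is counted with team $0$ only for the simulation in B.3.

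For $0\le k\le K+1$, team $k\bmod3$ owns the block $w_k\in\mathbb R^m$. This block is $s^{-1/2}$ times the sum of the $k$-th coordinate groups of the team's members. The map $P:\mathbf x\mapsto(w_0,\dots,w_{K+1})$ satisfies $PP^\top=I$.

**Objectives.** For $0\le k<K$, let $\phi^{(k)}$ be given by Lemma B.2 for the families $u_p$ and $u_{(p,\pi_k(p))}$, indexed by $p\in[b]^k$. Put

$$\Phi_k=aq^{2k}\,\phi^{(k)}(w_k/q^k,\ w_{k+1}/q^k).$$

With $\beta=\sqrt{\mu a(Jq+\eta)}$, define the boundary terms

$$\Phi_{-1}=\big(\mu+a(Jq+\eta)\big)\langle u_\varnothing,w_0\rangle,\qquad\Phi_K=\beta\langle w_K,w_{K+1}\rangle,\qquad\Phi_{K+1}=0.$$

A member $i$ of team $j$ has the objective

$$f_i=\frac\mu2\|x^i\|^2+\sum_{\substack{0\le k\le K+1\\ k\equiv j\ (\mathrm{mod}\ 3)}}(\Phi_k-\Phi_{k-1}).$$

Only teams $k$ and $k+1$ (mod $3$) see $\pi_k$, so property 2 holds. The joint operator is

$$F(\mathbf x)=\mu\mathbf x+P^\top G(P\mathbf x),\qquad G_k=\nabla_{w_k}(\Phi_k-\Phi_{k-1}).$$

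**Membership in the class.**

- Up to a constant, $G$ is a sum of saddle operators of convex–concave functions. So $G$ is monotone, and (MON) holds.
- Blocks of the same team do not interact. By Lemma B.2(a), each player's own-action smoothness is at most $\mu+2C_0a/s\le L$.
- Terms $\Phi_k$ whose indices have equal parity act on disjoint blocks. So $F$ has Lipschitz constant at most $\mu+2\max\{2C_0aJ,\beta\}$. This is at most $M$, because $\mu\le M/2$, $2C_0aJ\le M/10$ and $\beta^2\le2\mu aJ\le M^2/20$.

**The equilibrium.** We claim that $\mathbf x_\star=P^\top w^\star$, where

$$w_k^\star=q^ku_{p_k}\quad(0\le k\le K),\qquad w_{K+1}^\star=\frac\beta\mu\,q^Ku_{p_K}.$$

At $w^\star$, Lemma B.2(b) and the choice of $\beta$ give

$$
\begin{aligned}
\nabla_{w_k}\Phi_k&=aq^k(Jq+\eta)u_{p_k}&&(0\le k\le K),\\
\nabla_{w_k}\Phi_{k-1}&=aq^{k-1}(J-\eta)u_{p_k}&&(1\le k\le K).
\end{aligned}
$$

For $1\le k\le K$, the equation $\mu w_k^\star+G_k=0$ is therefore (11). For $k=0$ and $k=K+1$, it holds by the definition of the boundary terms. This proves the claim and property 1.

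Finally, let $\alpha=\beta^2/\mu^2\ge q/\theta$. Then $\lambda^2=\alpha q^{2K}$, and (11) gives

$$r_0^2\le\frac1{1-q^2}+\alpha\le\frac1{\theta q}+\alpha\le\frac{2\alpha}{q^2}.$$

Since $q\ge e^{-\theta}$ and $2K+2\le16R$, we get $\lambda^2/r_0^2\ge q^{2K+2}/2\ge e^{-16R\theta}/2$. This proves property 3.

### B.5 The game for two players

Set $a=L/8$, $\theta=\mu/a\le4$, $q=(1+\theta)^{-2}$, $\nu=\theta/10$ and $\beta=\sqrt{a\mu}$. Condition (10) holds, and $1/\theta=L/(8\mu)$ gives the claimed rate.

For $0\le k<K$, prescribe

$$T_k(q^ku_p)=(1+\theta)^{-1}q^ku_{(p,\pi_k(p))}\qquad(p\in[b]^k).$$

On this finite set, $T_k$ has Lipschitz constant at most $(1+\theta)^{-1}\sqrt{(1+\nu)/(1-\nu)}<1$. Extend $T_k$ as a constant on sufficiently small balls around these points, so that it stays $1$-Lipschitz. Then extend it to $\mathbb R^m$ by Kirszbraun's theorem, and mollify at a radius smaller than that of the balls. The result is smooth and $1$-Lipschitz, and it keeps the prescribed values. Let $T_{-1}$ be the constant $(1+\theta)u_\varnothing$.

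Let $w_k$ be the $k$-th coordinate group of player $k\bmod2$. Define $F=\mu I+G$, where $G$ vanishes on unused coordinates and

$$
\begin{aligned}
G_k&=a\big(w_k-T_{k-1}(w_{k-1})\big)+\mathbf 1_{\{k=K\}}\,\beta w_{K+1}\qquad(0\le k\le K),\\
G_{K+1}&=-\beta w_K .
\end{aligned}
$$

Adjacent blocks belong to different players. So $F$ is the operator of a smooth game in which each objective is quadratic in the player's own action. Only player $k+1\bmod2$ sees $\pi_k$, which is property 2.

On the blocks $w_0,\dots,w_K$, the terms with coefficient $a$ form $a(I-T)$ for a $1$-Lipschitz map $T$. The terms with coefficient $\beta$ form an antisymmetric linear map. Hence $G$ is monotone, and $F$ has Lipschitz constant at most $\mu+2a+\beta\le L\le M$.

Direct substitution gives the equilibrium

$$w_k^\star=q^ku_{p_k}\ \ (k<K),\qquad w_K^\star=\frac{\mu+a}{\mu+2a}\,q^Ku_{p_K},\qquad w_{K+1}^\star=\theta^{-1/2}w_K^\star .$$

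So property 1 holds. Moreover, $\lambda^2\ge q^{2K}/(4\theta)$ and $r_0^2\le\frac1{1-q^2}+\frac1\theta\le\frac6\theta$. Since $q\ge e^{-2\theta}$ and $K\le5R$, we obtain $\lambda^2/r_0^2\ge e^{-20R\theta}/24$. This is property 3, and the proof of Theorem 4.1 is complete. ∎
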